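# Which Fairness Concepts Can Learn Which? A Reduction Theory for Power-Mean Welfare and Malfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair-PAC learning requires one algorithm to optimize every fair power mean of per-group risks. We ask how these objectives relate to each other: when can a learner for exponent $p$ be used to learn with exponent $q$? We answer this completely for proper learning of probabilistic binary classifiers, across both welfare and malfare.

The utilitarian objective reduces to every other objective, and is the only one comparable with the egalitarian objective. Among the remaining exponents, $q$ reduces to $p$ *if and only if* $q=p$, $q=2$, or $p<q<2$. For exponents above $1$, this is exactly the condition under which $L_q$ embeds into $L_p$. Each reduction makes one call, on data with suitably distributed label noise. Every other pair requires $\exp(N^{\Omega(1)})$ calls on a domain of size $N$. Finally, with no oracles involved, we construct a class for which mildly fair learning is NP-hard, while every sufficiently large fixed malfare exponent admits a polynomial-time learner.

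## 1 Introduction

Cousins (2021) shows that natural axioms force every fair objective to be a *power mean*, with exponent $p\ge1$ for *malfare* and $p\le1$ for *welfare*. The axioms leave the exponent open, so his *fair-PAC* (FPAC) learners must handle every malfare exponent. In practice, a training algorithm is often built for a single objective. Which other objectives can that algorithm optimize, if we may change the groups, weights, and data that we give it?

One might expect difficulty to grow with fairness, making the egalitarian learner the most powerful. This is wrong in several ways. On $(1,2]$, increasing the exponent makes learning strictly *easier*. Above $2$, distinct exponents are incomparable. An egalitarian learner cannot even minimize the quadratic mean, whereas a Nash welfare learner handles every exponent in $[0,2]$.

### 1.1 Related Work

Cousins (2021) argues that affine changes of sentiment do not turn welfare into malfare, outside the utilitarian and egalitarian cases. He also asks whether efficient PAC learning implies efficient FPAC learning. Cousins (2023) compares the *sample* complexity of welfare and malfare objectives.

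Earlier reductions start from the utilitarian learner. For classes closed under randomization, Alabi, Immorlica, and Kalai (2018) reduce convex group objectives to linear optimization, using label flips to implement negative weights. Without randomization, Larsen, Montasser, and Zhivotovskiy (2024) show that egalitarian learning is NP-hard even when risk minimization is easy. This is the closest earlier separation, and concerns the pair $(p,q)=(1,\infty)$.

Outside learning, Regev and Rosen (2006) use norm embeddings to show that $\ell_2$ is the easiest norm for lattice problems. Adil, Bullins, Jambulapati, and Sidford (2024) give reductions between exponents in convex regression. Our reductions are analogous to the classical embeddings of $L_q$ into $L_p$. Our lower bounds are guided by the classical obstructions, namely type, cotype, and the Kadec–Pełczyński dichotomy (see Albiac and Kalton, 2006, Chapter 6). Those results do not apply directly, since risks are nonnegative affine functions and reductions may be adaptive. The identity behind our reductions is a case of Euler's hypergeometric integral. Its $(p,q)=(-1,0)$ instance corresponds to the relation between relative entropy and $\chi^2$-divergence studied by Nishiyama and Sason (2020).

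### 1.2 Contributions

1. Section 2 defines reducibility between fairness concepts and states its complete characterization.
2. Section 3 constructs the reductions. They hold for all classes of binary classifiers, deterministic or probabilistic.
3. Section 4 shows unconditionally that no other reductions exist.
4. Section 5 shows that the reversal of difficulty below $2$ also occurs for ordinary polynomial-time learners.

Longer proofs appear in the appendix.

## 2 Comparing Fairness Concepts by Reduction

A hypothesis $h:\mathcal X\to[0,1]$ predicts label $1$ with probability $h(x)$. Its *risk* on a distribution over $\mathcal X\times\{0,1\}$ is its probability of error, and its *accuracy* is one minus its risk. For positive weights $w$ summing to $1$, let $\mathrm M_p(y;w)=(\sum_iw_iy_i^p)^{1/p}$, with the usual limits at $0$ and $\infty$.

**Definition 2.1 (The $p$-Task).** Fix a class $\mathcal H$ and $p\in\mathbb R\cup\{\infty\}$. An instance consists of group distributions $\mathcal D_{1:g}$, weights $w$, and a tolerance $\varepsilon$. The *sentiment* $y_i(h)$ is the risk on $\mathcal D_i$ if $p\ge1$, and the accuracy if $p<1$. The task is to output $h\in\mathcal H$ that optimizes $\mathrm M_p(y(h);w)$ to within $\varepsilon$, minimizing if $p\ge1$ and maximizing if $p<1$.

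Egalitarian welfare and egalitarian malfare give the same task, so $p=-\infty$ needs no separate treatment. As in FPAC learning, the output must belong to $\mathcal H$.

**Definition 2.2 (Reducibility).** We write $q\preceq p$ if one algorithm solves the $q$-task for every $\mathcal H$, with probability at least $2/3$, using polynomially many calls to any solver for the $p$-task on $\mathcal H$, each with polynomially many groups. The polynomials are in $g$ and $1/\varepsilon$. If $q\le0$, they may also depend on $1/\beta$, where $\beta>0$ is a promised lower bound on all accuracies.

The floor $\beta$ accounts for the instability of welfare near zero utility.

**Theorem 2.3 (The Order of Fairness Concepts).** We have $q\preceq p$ if and only if

1. $q\in\{1,p\}$; or
2. $p\notin\{1,\infty\}$, and either $q=2$ or $p<q<2$.

In these cases, one call with inverse-polynomial tolerance suffices. In every other case, there is $c>0$ such that $\exp(N^c)$ calls are necessary on a domain of $N$ points, for all large $N$, with $g,1/\varepsilon,1/\beta\le N^{O(1)}$. This holds for exact solvers and unlimited computation. Each call may use any number of groups if $p<\infty$, and up to $\exp(N^c)$ groups if $p=\infty$.

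### 2.1 The Curvature of the Power Mean

Exponents are fixed throughout, and are rational in statements about running time. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on them and on other fixed constants. Write $\bar p=\min(p,2)$.

For finite $p\ne1$, let $\varphi_p(y)=y^p/(p(p-1))$, with $\varphi_0(y)=-\ln y$. Then $\varphi_p''(y)=y^{p-2}$. For both welfare and malfare, the $p$-task seeks to minimize
$$F(h)=\varphi_p\bigl(\mathrm M_p(y(h);w)\bigr)=\sum_iw_i\varphi_p(y_i(h)).$$
Taylor's formula gives
$$\varphi_p(y+t)=\varphi_p(y)+\varphi_p'(y)\,t+y^p\psi_p(t/y),\qquad \psi_p(s)=s^2\!\int_0^1(1-x)(1+xs)^{p-2}\,dx.\tag{1}$$

**Lemma 2.4 (Remainder Bounds).** Suppose $A\ge1$ and $0<\zeta\le\frac12$.

- **(T1)** If $-1<s\le A$, then $\psi_p(s)\gtrsim A^{\bar p-2}s^2$.
- **(T2)** If $-\frac12\le s\le A$, then $\psi_p(s)\lesssim A^{p-\bar p}s^2$.
- **(T3)** If $p\ge2$ and $s>-1$, then $\psi_p(s)\asymp s^2+|s|^p$.
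- **(T4)** If $\zeta-1\le s\le1$, then $\psi_p(s)\lesssim\zeta^{\min(p,0)}\ln(1/\zeta)\,s^2$.

*Proof.* For (T1)–(T3), bound the integrand in (1), restricting to $x\in[\frac14,\frac12]$ for the lower bounds. For (T4), use (T2) when $s\ge-\frac12$. Otherwise, $\psi_p(s)=\int_{1+s}^1(y-1-s)y^{p-2}dy\le\int_\zeta^1y^{p-1}dy$. ∎

## 3 Simulating Power Means with Label Noise

Call $s_i=2y_i-1$ the *centered sentiment* of group $i$. For $a\in[-1,1]$, flipping labels with probability $(1-a)/2$ multiplies $s_i$ by $a$, for all hypotheses at once. Flipping every label exchanges risk and accuracy. We may therefore create a group with centered sentiment $as_i$, for a task of either type. Our reduction replaces each group by a population of such noisy copies.

> **Algorithm 1: Learning exponent $q$ with exponent $p$** (parameters $\eta\in(0,1)$ and $n\ge2$)
>
> 1. For $k=1,\dots,n$, let $\pi_k=\mathbb P(\lceil na\rceil=k)$, where $a\sim\mathrm{Beta}(2-q,\,q-p)$. If $q=2$, put all the mass on $k=1$.
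> 2. Let $a_k=k/n$ and $c_k=\pi_k/a_k^2$.
> 3. Let $\lambda=\frac{p-1}{q-1}-\sum_{k=1}^nc_ka_k$, $\;a_0=\operatorname{sgn}(\lambda)/n^2$, and $c_0=|\lambda|n^2$.
> 4. For each $i$ and each $k\ge0$ with $c_k>0$, create a group with centered sentiment $(1-\eta)a_ks_i$ and weight proportional to $w_ic_k$.
> 5. Return the output of the $p$-solver on these groups.

**Theorem 3.1 (Noise Reductions).** Suppose $p,q\notin\{1,\infty\}$, and either $q=2$ or $p<q<2$. Then Algorithm 1 solves the $q$-task, with $n$, $1/\eta$, and the inverse tolerance of its call all polynomial. In particular, a polynomial-time learner for exponent $p$ yields one for exponent $q$.

*Proof.* Replacing each $s_i$ by $(1-\eta)s_i$ changes $\mathrm M_q$ by $O(\eta)$ if $q>1$, by $O(\eta^q)$ if $0<q<1$, and by $O(\eta/\beta)$ if $q\le0$. Choose $\eta$ so that this change is at most $\varepsilon/4$. It remains to solve the modified instance, whose centered sentiments satisfy $|s|\le1-\eta$, to within $\varepsilon/2$.

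Let $(x)_j$ denote the rising factorial, and take $a=0$ if $q=2$. Then $\mathbb Ea^j=(2-q)_j/(2-p)_j$ for $q<2$, so the binomial series gives
$$\mathbb E(1+at)^{p-2}=\sum_{j\ge0}\frac{(2-q)_j}{j!}(-t)^j=(1+t)^{q-2}\qquad(|t|<1).$$
For $q=2$ the identity is immediate. When $|t|\le1-\eta$, rounding $a$ to its grid point changes the left side by $O(\eta^{-|p-3|}/n)$. Integrating as in (1),
$$\sum_{k=1}^nc_k\psi_p(a_ks)=\psi_q(s)+O(\eta^{-|p-3|}/n).$$

Put $\Phi_p(s)=\varphi_p(1+s)-\varphi_p(1)=s/(p-1)+\psi_p(s)$. Step 3 makes the linear terms agree. It adds an error $c_0\psi_p(a_0s)=O(1/n)$, since $|\lambda|=O(n)$. Hence
$$\sum_{k=0}^nc_k\Phi_p(a_ks)=\Phi_q(s)+O(\eta^{-|p-3|}/n).$$

Summing with weights $w_i$, the two objectives agree uniformly over $\mathcal H$, up to this error, an additive constant, and a positive factor of order $\sum_kc_k=O(n^3)$. All sentiments lie in $[\eta/2,1]$, where $\varphi_p$ and $\varphi_q$ are bi-Lipschitz with constants $\eta^{-O(1)}$. A polynomial $n$ and an inverse-polynomial tolerance therefore suffice. The new groups are sampled by drawing from $\mathcal D_i$ and flipping labels. ∎

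**Example 3.2 (Malfare from Nash Welfare).** With $a\sim\mathrm{Beta}(\frac12,\frac32)$, a learner that maximizes the geometric mean of accuracies minimizes the $\frac32$-power mean of risks.

## 4 Characterizing Black-Box Reducibility

For the lower bounds, we hide one good hypothesis among known *decoys*. A query *exposes* $h$ if $h$ is strictly better than every decoy on that query. We identify hypotheses on $[N]$ with vectors in $[0,1]^N$.

**Definition 4.1 (Hiding).** We say $q$ is *hidden from* $p$ if, for some $c>0$ and all large $N$, there are a $q$-instance with at most $2N$ groups, a compact set $K$ of decoys, and a distribution $\mu$ of *planted* hypotheses, such that:

1. all coordinates of these hypotheses lie in $[N^{-O(1)},\frac34]$;
2. on the $q$-instance, every planted hypothesis beats every decoy by at least $N^{-O(1)}$;
3. every atom of $\mu$ has mass at most $\rho=\exp(-N^c)$; and
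4. every $p$-instance, with at most $\exp(N^c)$ groups if $p=\infty$, exposes a set of $\mu$-measure at most $\rho$.

**Lemma 4.2 (Hiding Precludes Reduction).** In this situation, let $\mathcal H=K\cup\{h^*\}$ with $h^*\sim\mu$, and take $\varepsilon$ below the gap in item 2. An algorithm that knows $K$ and makes $n$ calls to a suitable exact solver succeeds with probability at most $(n+1)\rho$.

*Proof.* The solver returns $h^*$ if it is exposed, and otherwise the lexicographically first optimal decoy. Fix the algorithm's coins and answer all calls from $K$. This determines $n$ queries and an output, all independent of $h^*$. Except with probability $(n+1)\rho$, no query exposes $h^*$ and the output differs from $h^*$. The true execution is then identical, and fails. ∎

**Theorem 4.3 (Hidden Exponents).** The exponent $q$ is hidden from $p$ in each of the following cases, where $p\notin\{1,\infty\}$ in the first four:

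1. $0<q<\min(p,2)$ and $q\neq1$;
2. $\max(p,2)<q<\infty$;
3. $q<\min(p,0)$, or $q=\infty$;
4. $2<q<p$;
5. $q=2$ and $p=\infty$.

In the first four cases, we combine any large set of planted hypotheses into a decoy that does at least as well on the query as the worst of them. Case 1 trades a few tall spikes for many small fluctuations. Cases 2 and 3 trade many fluctuations for one spike or one trough. Case 4 plants both spikes and fluctuations, and builds a decoy of intermediate sparsity. Case 5 uses the fact that a polytope with few facets, contained in a ball, has little volume near the sphere.

*Proof of Theorem 2.3.* We have $1\preceq p$ by querying the single group $\sum_iw_i\mathcal D_i$. Theorem 3.1 gives the other nontrivial reductions.

For finite $p\ne1$, Theorem 4.3 and Lemma 4.2 cover every remaining $q$, except $q=0<p$. The other cases follow by composition, noting that Algorithm 1 creates instances with floor $\eta/2$.

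- If $q=0<p$, choose $q'\in(0,\min(p,1))$. Then $q'\preceq0$, and $q'$ is hidden from $p$.
- If $p=\infty$ and $q\notin\{1,\infty\}$, then $2\preceq q$, and $2$ is hidden from $\infty$.
- If $p=1\ne q$, we have already shown a lower bound for $q$ against $\infty$ or against $2$. Either of those solvers answers a utilitarian query using one group. ∎

## 5 A Reversal in Computational Fair-Learnability

Black-box bounds leave open whether learners with full descriptions of their classes behave differently. The decrease in difficulty on $(1,2]$ persists for such learners.

**Theorem 5.1 (Fairer Can Be Easier).** Suppose $1<q<p_0\le2$. There are explicit classes $\mathcal H_n\subseteq[0,1]^N$, with $N=n^{O(1)}$, for which the following hold.

1. For $p=1$ and for every fixed $p\in[p_0,\infty)$, the $p$-task is learnable with confidence $1-\delta$ in time $\mathrm{Poly}(n,g,\frac1\varepsilon,\frac1\delta)$.
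2. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no $q'$-task with $q'\le q$ and $q'\ne1$ is learnable in polynomial time.

Here the planted hypotheses encode satisfying assignments, and the decoys form polynomially many polytopes. Whenever a planted hypothesis beats the decoys for exponent $p$, convex optimization confines its spikes to a small set. List recovery then finds it. Recovering NP witnesses from partial information by list decoding is an idea used by Sivakumar (1999). Our encoding uses the expanders of Guruswami, Umans, and Vadhan (2009).

## 6 Conclusion

The normative order of the power means differs sharply from their computational order. Apart from the utilitarian and egalitarian objectives, the quadratic mean is the unique easiest fairness concept, and no concept is hardest.

### 6.1 Welfare and Malfare under Reduction

No two distinct exponents reduce to each other, which strengthens the non-equivalence observed by Cousins (2021). There is nevertheless a one-way relationship. Every welfare learner with finite $p<1$ handles every malfare exponent in $[1,2]$. No malfare learner handles any finite welfare exponent below $1$.

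### 6.2 Scope and Open Questions

Our lower bounds concern proper learning of nonconvex classes of probabilistic classifiers. We do not determine whether additional reductions exist for deterministic classifiers. We also leave open whether the incomparability above $2$ has an oracle-free counterpart, for instance a class that is easy for $p=4$ and NP-hard for $p=3$.

## A Deferred Proofs

On $[N]$, every sentiment has the form
$$y(h)=\sum_j\alpha_jh_j+\alpha'_j(1-h_j),\qquad\alpha_j,\alpha'_j\ge0.$$
Write $\dot y(v)=\langle\alpha-\alpha',v\rangle$ for its linear part. The ratio $y(z)/y(u)$ lies between the smallest and the largest of the ratios $z_j/u_j$ and $(1-z_j)/(1-u_j)$. We use this fact whenever we check the hypotheses of Lemma 2.4. Throughout, $N$ is sufficiently large and $|\cdot|$ is the Euclidean norm on vectors.

**Setup for cases 1–4 of Theorem 4.3.** The target has $N$ equally weighted groups. Group $j$ is supported on point $j$, labeled so that its sentiment is $h_j$. The target is thus to minimize $G(h)=\sum_j\varphi_q(h_j)$. For $q=\infty$, we instead let the accuracy be $h_j$ and put $G(h)=-\min_jh_j$.

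Let $G^*$ be the maximum of $G$ over planted hypotheses. For a large constant $C$, let
$$K=\{z\in[N^{-C},\tfrac34]^N:G(z)\ge G^*+1/N\}.$$
On this box, $G$ is a monotone $N^{O(1)}$-Lipschitz function of $\mathrm M_q$, which gives item 2 of Definition 4.1. Items 1 and 3 will be immediate from the constructions.

Let $r=\lceil N^\gamma\rceil$, where $\gamma>0$ is a sufficiently small constant, chosen last. Fix a query objective $F$ and a set $B$ of planted hypotheses with $\mu(B)>e^{-r/5}$. **It suffices to find $z\in K$ with $F(z)\le\max_BF$**, since then $B$ cannot be the exposed set.

### A.1 Spreading Spikes

We first show case 1. Choose $\theta\in(1/\bar p,1/q)$ and put $b=N^{-\theta}$. Plant $h=b\mathbf 1+\frac12\mathbf 1_T$, where $T$ is a uniformly random $r$-subset of $[N]$.

Let $m$ be the largest even integer at most $N/(er^2)$. Then $|B|>(N/er)^r\ge r!\,m^r$. By the sunflower lemma (Erdős and Rado, 1960), any family of more than $r!(m-1)^r$ sets of size $r$ contains $m$ sets that share a common core and are otherwise disjoint. Let $h^1,\dots,h^m\in B$ be the corresponding hypotheses.

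Independently draw uniform indices $I,I'\in[m]$ and uniform signs $\sigma\in\{\pm1\}^m$ subject to $\sum_l\sigma_l=0$. Put
$$u=\tfrac12(h^I+h^{I'}),\qquad v=b\sum_l\sigma_lh^l,\qquad z=u+v.$$

*The point $z$ is a decoy.* The vector $v$ has at least $m$ nonzero entries, half equal to $b/2$ and half to $-b/2$. Thus $G(b\mathbf 1+v)-G(b\mathbf 1)\gtrsim mb^q$. Since $q>0$, the function $\varphi_q$ is bounded on $[0,1]$. Hence $G(z)=G(b\mathbf 1+v)+O(r)$ and $G^*=G(b\mathbf 1)+O(r)$. If $3\gamma<1-\theta q$, then $mb^q/r\to\infty$, so $z\in K$ always.

*The point $z$ does well on the query.* Fix a sentiment $y$ of the query. Put $Y=y(h^I)$, $Y'=y(h^{I'})$, $\bar y=y(u)$, and
$$V=\mathbb E[\bar y^{p-2}(Y-Y')^2].$$
By (T1), averaging gains
$$\mathbb E\varphi_p(Y)-\mathbb E\varphi_p(\bar y)\gtrsim V.\tag{2}$$
The perturbation $v$ has mean zero, is independent of $u$, and satisfies $|\dot y(v)|\le\bar y/2$. Moreover, $\mathbb E\dot y(v)^2=b^2\frac{m^2}{m-1}\operatorname{Var}Y$. By (T2), perturbing costs
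$$\mathbb E\varphi_p(y(z))-\mathbb E\varphi_p(\bar y)\lesssim mb^2\,\mathbb E[\bar y^{p-2}]\operatorname{Var}Y.\tag{3}$$

We claim that $\mathbb E[\bar y^{p-2}]\operatorname{Var}Y\lesssim b^{\bar p-2}V$. For $p\le2$, this holds because all values of $\bar y$ are within a factor $1/b$ of each other. For $p>2$, put $y_0=\mathbb EY$. Hölder's inequality, (T3), and convexity give
$$\begin{aligned}\mathbb E[\bar y^{p-2}]\operatorname{Var}Y&\lesssim y_0^{p-2}\operatorname{Var}Y+\mathbb E|Y-y_0|^p\\&\lesssim\mathbb E\varphi_p(Y)-\varphi_p(y_0)\le\mathbb E[\varphi_p'(Y)(Y-y_0)]\\&=\tfrac12\mathbb E[(\varphi_p'(Y)-\varphi_p'(Y'))(Y-Y')]\lesssim V.\end{aligned}$$

The cost (3) is therefore $O(Nb^{\bar p})V$. As $Nb^{\bar p}\to0$, it is at most the gain (2). Summing over the query's groups gives $\mathbb EF(z)\le\mathbb EF(h^I)\le\max_BF$. ∎

### A.2 Concentrating Fluctuations

Cases 2–4 use a conditional form of the standard level-one and level-two inequalities.

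**Lemma A.1 (Covariance under Conditioning).** Suppose $\xi$ is uniform on $\{\pm1\}^N$, $T$ is an independent finite random variable, and $B$ is an event of probability at least $e^{-r}$, with $r\geq1$. Let the subscript $B$ denote conditioning on $B$. Then $\Sigma=\mathbb E_B\operatorname{Cov}_B(\xi\mid T)$ satisfies $\|\Sigma-I\|_F\lesssim r$.

*Proof.* Suppose that for each $T$, the function $f(\cdot,T)$ is a polynomial of degree at most $d$ with $L_2$ norm at most $1$. Bonami's inequality (O'Donnell, 2014, Chapter 9) gives $\|f\|_{2r}\le(2r)^{d/2}$. Hence
$$\mathbb E_Bf^2\le(e^r\,\mathbb E|f|^{2r})^{1/r}\le e(2r)^d.$$
Taking $f=\sum_{i<j}c_{ij}\xi_i\xi_j$ over unit vectors $c$ shows that $\|\mathbb E_B\xi\xi^\top-I\|_F\lesssim r$. Next, let $m_T=\mathbb E_B[\xi\mid T]$, and take $f=\langle m_T,\xi\rangle/|m_T|$, or $f=0$ where this is undefined. This shows that $\mathbb E_B|m_T|^2\lesssim r$. Finally, $\Sigma=\mathbb E_B\xi\xi^\top-\mathbb E_Bm_Tm_T^\top$. ∎

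Plant
$$h=b(2\cdot\mathbf 1+\xi)+\tfrac14\mathbf 1_T,$$
where $b\le\frac18$, and $T=\emptyset$ except in case 4. Put $u=\mathbb E_Bh$. For a sentiment $y$ of the query, put
$$Y=y(h),\qquad\bar y=y(u),\qquad\Delta_y=\mathbb E_B\varphi_p(Y)-\varphi_p(\bar y).$$
The weighted sum of the $\Delta_y$ is $\Delta=\mathbb E_BF(h)-F(u)\ge0$. We seek $z\in K$ with $F(z)-F(u)\le\Delta$.

By Lemma A.1, at least $3N/4$ indices satisfy $|\Sigma e_j-e_j|\lesssim r/\sqrt N$. Let $J$ be any set of at least $N/2$ such indices. For $j\in J$, define
$$d_j=\Sigma e_j-\operatorname{avg}_{i\in J}\Sigma e_i.$$
These vectors average to zero, and $\|d_j-e_j\|_\infty\lesssim r/\sqrt N$. With $a=\alpha-\alpha'$, the bound $\|\Sigma\|_{\rm op}\lesssim r$ gives
$$\operatorname{avg}_J\dot y(d_j)^2\le\frac2N|\Sigma a|^2\lesssim\frac rN\,a^\top\Sigma a\le\frac r{Nb^2}\operatorname{Var}_BY.$$
Also $\Delta_y\gtrsim\bar y^{p-2}\operatorname{Var}_BY$. When $T=\emptyset$ this follows from (T1), since $Y\le3\bar y$, and in case 4 it follows from (T3). Therefore
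$$\operatorname{avg}_J\,\bar y^{p-2}\dot y(d_j)^2\lesssim\frac r{Nb^2}\,\Delta_y.\tag{4}$$

**Case 2.** Put $b=N^{-\theta}$, with $1/q<\theta<1/\max(p,2)$. Let $z=u+d_j/4$ for a uniform $j\in J$. Then $z_j\in[\frac15,\frac13]$, and for small $\gamma$ the other coordinates move by at most $b/2$. Since $G^*\lesssim Nb^q\to0$, we have $z\in K$. Moreover, $y(z)/\bar y\in[\frac12,\frac1b]$, so (T2) and (4) give
$$\mathbb EF(z)-F(u)\lesssim\frac r{Nb^{\max(p,2)}}\,\Delta.$$
The coefficient tends to zero for small $\gamma$.

**Case 3.** Put $b=\frac18$ and $\zeta=N^{-\theta}$. Here $\theta>0$ satisfies $\theta\max(-p,0)<1$, and also $\theta|q|>1$ if $q$ is finite. For $j\in J$, let $z^j=u-t_jd_j$, with $t_j\in(0,\frac12]$ chosen to make coordinate $j$ equal to $\zeta$. The other coordinates move by $o(1)$.

For finite $q$, we have $G(z^j)\gtrsim N^{\theta|q|}$ and $G^*\lesssim N$. For $q=\infty$, we have $G(z^j)=-\zeta$ and $G^*=-\frac18$. Either way, $z^j\in K$. Since $y(z^j)/\bar y\in[\zeta,2]$, (T4) gives
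$$\frac{F(z^j)-F(u)}{t_j}\le-\langle\nabla F(u),d_j\rangle+O\bigl(\zeta^{\min(p,0)}\ln N\bigr)\sum_iw_i\bar y_i^{p-2}\dot y_i(d_j)^2.$$
By (4), the right side has average at most $\Delta$ for small $\gamma$. Some $j$ thus satisfies $F(z^j)-F(u)\le t_j\Delta\le\Delta$.

**Case 4.** Put $b=N^{-1/q}$, and let $T$ consist of $r$ independent uniform draws from $[N]$. Then $G^*\lesssim r$.

We first choose $J$. Let $Z=\{j:\mathbb P_B(j\in T)<1/(2N)\}$. Given $B$, the set $T$ avoids $Z$ with probability at least $\frac12$. Thus $(1-|Z|/N)^r\ge\frac12e^{-r/5}$, so $|Z|\le N/4$. We may therefore take $J$ disjoint from $Z$.

Fix an integer $\kappa>2p/(p-q)$. Put $k=r^\kappa$ and $M=(r^2/k)^{1/q}$, so that $kM^q=r^2$ and $kM^p\to0$. Draw a uniform $k$-subset $A\subseteq J$, and set
$$v=M\sum_{j\in A}d_j,\qquad z=u+v.$$
Then $\mathbb Ev=0$, and $\|v-M\mathbf 1_A\|_\infty\le b/2$ for small $\gamma$. Hence $G(z)\gtrsim kM^q=r^2$, and $z\in K$.

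Fix a sentiment $y$, and let $W=\{j:\alpha_j\ge8\bar y\}$. Since $\bar y\ge b\sum_j\alpha_j$, we have $|W|\le1/b$. If $T$ meets $W$, then $Y\ge\frac14\sum_{T\cap W}\alpha_j\ge2\bar y$. By (T3) and the choice of $J$,
$$\Delta_y\gtrsim\mathbb E_B|Y-\bar y|^p\gtrsim\mathbb E_B\sum_{j\in T\cap W}\alpha_j^p\gtrsim\frac1N\sum_{j\in W\cap J}\alpha_j^p.\tag{5}$$

Let $X=M\sum_{A\cap W}\alpha_j$, so that $X^p\le M^p|A\cap W|^{p-1}\sum_{A\cap W}\alpha_j^p$. Given that $A$ contains a particular element of $W$, it contains another with probability $O(k/(bN))$. For small $\gamma$ we have $k^p/(bN)\to0$, so the conditional expectation of $|A\cap W|^{p-1}$ is at most $2$. With (5), this gives $\mathbb EX^p\lesssim kM^p\Delta_y$.

Put $t=\dot y(v)$. Then $|t|\le X+8kM\bar y+\bar y\le X+9k\bar y$, so
$$|t|^p\le(2X)^p+(18k\bar y)^{p-2}t^2.$$
Sampling without replacement gives $\mathbb Et^2\le kM^2\operatorname{avg}_J\dot y(d_j)^2$. By (T3) and (4),
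$$\mathbb E\varphi_p(y(z))-\varphi_p(\bar y)\lesssim\Bigl(kM^p+\frac{k^{p-1}r}{N^{1-2/q}}\Bigr)\Delta_y.$$
The coefficient tends to zero for small $\gamma$. Summing over groups gives $\mathbb EF(z)-F(u)\le\Delta$. ∎

### A.3 The Egalitarian Solver

We now show case 5. Write $h=\frac12\mathbf 1+\frac14x$. The target has one equally weighted group for each point and each label, so $\mathrm M_2^2=\frac14+|x|^2/(16N)$. Put $\eta=1/(4N)$. The decoys are the points with $|x|=1$, and $\mu$ is uniform on the shell $1-\eta\le|x|\le1-\eta/2$. The gap is $\Omega(N^{-2})$. Writing $\omega_n$ for the volume of the unit $n$-ball, this shell has volume $\Omega(\omega_N)$.

Consider a query with $m\le\exp(N^{1/3})$ groups. The points $x\in\mathbb R^N$ that beat all decoys form an open convex set missing the unit sphere. If this set contains a planted point, its closure $P$ is a polytope inside the unit ball, with at most $m$ facets.

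Put $S=\{x:1-\eta\le|x|\le1\}$, $L=\lfloor N^{1/3}\rfloor$, and $\nu=\max_{N-L\le n\le N}\omega_n(\sqrt3/2)^n$. We claim that for $0\le l\le L$, every face $Q$ of dimension $n=N-L+l$ satisfies
$$\operatorname{vol}_n(Q\cap S)\le2^{-l}\operatorname{vol}_n(Q)+m^l\nu.\tag{6}$$

This is trivial for $l=0$. For $l>0$, let $x_0$ be the point of $Q$ of least norm. If $|x_0|>\frac12$, then $|x-x_0|^2\le|x|^2-|x_0|^2\le\frac34$ on $Q$, so $\operatorname{vol}_n(Q)\le\nu$.

Otherwise, decompose $Q$ into pyramids with apex $x_0$ over its at most $m$ facets $Q'$. Their heights satisfy $a_{Q'}\le2\le n$. If $x'\in Q'$ and $x_0+t(x'-x_0)\in S$, with $t\in[0,1]$, then $t\ge1-2\eta$ and $x'\in S$. Since $1-(1-2\eta)^n\le\frac12$,
$$\operatorname{vol}_n(Q\cap S)\le\frac12\sum_{Q'}\frac{a_{Q'}}n\operatorname{vol}_{n-1}(Q'\cap S).$$
The induction hypothesis now gives (6).

Apply (6) to $P$. As $\omega_{n-1}\le n\omega_n$, we have $m^L\nu\le(mN)^L(\sqrt3/2)^{N-L}\omega_N=e^{-\Omega(N)}\omega_N$. The exposed set therefore has measure $O(2^{-L})$. This completes the proof of Theorem 4.3. ∎

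### A.4 The Computational Reversal

We now show Theorem 5.1. Choose $\theta\in(1/p_0,1/q)$, and put $\gamma=(1-\theta q)/20$. It suffices to consider large even $n$.

**The code.** We use the following result of Guruswami, Umans, and Vadhan (2009). For fixed $\gamma>0$ and any $L\le2^{n+1}$, there is an explicit bipartite graph with $2^{n+1}$ left vertices, left degree $D=O((n\log L)^{1+1/\gamma})$, and at most $D^2L^{1+\gamma}$ right vertices, in which any $L$ left vertices have at least $DL/2\ge L$ neighbors.

Take $L$ to be a sufficiently large constant power of $n$, and let $N=\lceil L^{1+2\gamma}\rceil$. Then $L\ge N^{1-2\gamma}$ and $r:=(n+1)D+n\le N^\gamma$. The domain $[N]$ has room for the right vertices and for $2n$ further points $(i,c)\in[n]\times\{0,1\}$.

Regard binary strings of length at most $n$ as left vertices. For $x\in\{0,1\}^n$, let $T_x$ contain the neighbors of all prefixes of $x$, together with the points $(i,x_i)$. Thus $|T_x|\le r$. If $|Z|<L$, fewer than $L$ strings have all their neighbors in $Z$. Extending prefixes one bit at a time therefore lists all $x$ with $T_x\subseteq Z$ in polynomial time.

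**The class.** Let $b=N^{-\theta}$, with numerical parameters rounded to rationals. The class contains $h^x=b\mathbf 1+\frac12\mathbf 1_{T_x}$ whenever the first half of $x$ encodes a formula and the second half encodes a satisfying assignment. It also contains the polytopes
$$K_\sigma=\bigl\{h\in[\tfrac b2,\tfrac34]^N:\langle\mathbf 1,h-b\mathbf 1\rangle\ge0,\ \langle\sigma,h-b\mathbf 1\rangle\ge bN^{1-5\gamma}\bigr\}.$$
Here $\sigma$ ranges over a standard $t$-wise independent family of $N^{O(t)}$ sign vectors, for an even constant $t\ge3/\gamma$.

**Lemma A.2 (Exposed Spikes Lie in a Small Set).** Fix $p\in[p_0,\infty)$ and any $p$-instance with objective $F$. Let $\tau$ be the minimum of $F$ over $\bigcup_\sigma K_\sigma$, and put
$$\Pi=\Bigl\{b\mathbf 1+\tfrac12z:z\in[0,1]^N,\ \textstyle\sum_jz_j\le r\Bigr\}.$$
Then $Z^*=\{j:\text{some }h\in\Pi\text{ has }h_j=b+\frac12\text{ and }F(h)<\tau\}$ has fewer than $L$ elements.

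*Proof.* Suppose otherwise. Let $u$ minimize $F$ on $\Pi$, let $\Delta=\tau-F(u)>0$, and let $H=\nabla^2F(u)$. If $h\in\Pi$ and $F(h)<\tau$, then first-order optimality and (T1) give
$$(h-u)^\top H(h-u)\lesssim b^{\bar p-2}\Delta.$$
Let $E$ be the span of the eigenvectors of $H$ with eigenvalue at most $\lambda=Cb^{\bar p-2}\Delta$, and let $P_E$ be the projection onto $E$. For a large constant $C$, each such $h-u$ is within distance $\frac18$ of $E$. Also $|h-u|\le\sqrt r$.

At most $2r$ indices have $u_j\ge b+\frac14$. For any other $j\in Z^*$, some such $h$ has $(h-u)_j\ge\frac14$, which forces $|P_Ee_j|^2\ge1/(64r)$. Hence $|Z^*|\le2r+64r\dim E$, and $\dim E\gtrsim N^{1-3\gamma}$.

Let $P$ project onto $E\cap\{\mathbf 1,\nabla F(u)\}^\perp$, which has dimension $d\ge8N^{1-4\gamma}$. For a random $\sigma$ from the family, $\langle\sigma,P\sigma\rangle$ lies in $[0,N]$ and has mean $d$. It is thus at least $d/2$ with probability at least $1/N$. The $t$-th moment bound for sums of signs gives
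$$\mathbb P(\|P\sigma\|_\infty>N^\gamma)\le t^{t/2}N^{1-\gamma t}<1/N.$$
So for some $\sigma$, the vector $v=\frac b2N^{-\gamma}P\sigma$ satisfies $\|v\|_\infty\le b/2$ and $\langle\sigma,v\rangle\ge2bN^{1-5\gamma}$. Since $|\langle\sigma,u-b\mathbf 1\rangle|\le r\le bN^{1-5\gamma}$, we have $u+v\in K_\sigma$. However, (T2) gives
$$F(u+v)-F(u)\lesssim\lambda Nb^2\lesssim N^{1-\theta p_0}\Delta.$$
For large $N$ this yields $F(u+v)<\tau$, a contradiction. ∎

**Efficient learning.** Suppose $p\ge p_0$. Polynomially many samples estimate each $\mathcal D_i$ in total variation, and hence estimate malfare uniformly over hypotheses. We may thus work with the empirical instance.

Malfare is convex and Lipschitz in $h$. Minimize it to within $\varepsilon/4$ over each nonempty $K_\sigma$, and over each set $\{h\in\Pi:h_j=b+\frac12\}$. Let $Z$ contain those $j$ whose computed value beats the best computed decoy by more than $\varepsilon$. Then $Z\subseteq Z^*$, and $Z\supseteq T_x$ whenever $h^x$ beats every decoy by $2\varepsilon$.

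By Lemma A.2, we can list all $x$ with $T_x\subseteq Z$. Discard those that are not valid encodings, and return the best hypothesis found, including the decoys. It is $O(\varepsilon)$-optimal. The case $p=1$ follows from $1\preceq p$.

**Hardness.** Let $G(h)=\sum_j\varphi_q(h_j)$ and $\vartheta=N^{-5\gamma}$. For $h\in K_\sigma$, the numbers $s_j=h_j/b-1$ satisfy $\sum_j|s_j|\ge N\vartheta$. By convexity, $\psi_q(s)\gtrsim\vartheta|s|$ whenever $|s|\ge\vartheta/2$. The linear term in (1) has nonnegative sum, so
$$G(h)-G(b\mathbf 1)\ge b^q\sum_j\psi_q(s_j)\gtrsim Nb^q\vartheta^2=N^{10\gamma}.$$
In contrast, $0\le G(h^x)-G(b\mathbf 1)\le Cr$ for a constant $C$.

Given a formula $\chi$, increase the weights of the groups $(i,1-\chi_i)$, so that the objective is proportional to
$$G_\chi(h)=G(h)+C'r\sum_{i\le n/2}\varphi_q\bigl(h_{(i,1-\chi_i)}\bigr).$$
For a large constant $C'$, the quantity $G_\chi(h)-G_\chi(b\mathbf 1)$ is

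- at most $Cr$, if $h=h^x$ and $x$ encodes $\chi$;
- at least $2Cr$, if $h=h^x$ and $x$ encodes another formula; and
- at least $\Omega(N^{10\gamma})-O(rn)\ge2Cr$, if $h$ is a decoy.

When $\chi$ is satisfiable, solving this $q$-instance to inverse-polynomial tolerance therefore yields a hypothesis whose coordinates $(i,c)$ spell out a satisfying assignment. A polynomial-time learner for exponent $q$ thus implies $\mathsf{NP}\subseteq\mathsf{BPP}$. By Theorem 3.1, so does a polynomial-time learner for any exponent $q'<q$ other than $1$. ∎
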